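# Pinning control of networks: a short proof of the four-block decomposition, and of its optimality for suitably chosen singular vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the stability problem for an undirected network of identical oscillators under pinning control. Panahi, Lodi, Storace and Sorrentino constructed a transformation $\hat T$, based on equitable clusters and on singular vectors of controllability matrices, that separates this problem into four independent sets of equations. Their main theorem states that $\hat T$ leads to a finest simultaneous block diagonalization (SBD). We give a short, self-contained proof from one observation: the controllability matrix times its transpose is a polynomial in the two matrices to be decoupled. The four-block form holds for every choice of singular vectors. Up to a reordering of coordinates, the SBD is finest for a suitable choice in every network, and for every choice when neither of the two controllability matrices has a repeated positive singular value. A six-node network shows that the qualification is necessary. We also determine exactly when every choice is finest.

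> **The stability of a pinned network is easier to study when its linearized equations are separated into small independent systems. A known construction does this with the clusters of the network and its controllable subspace. We give an elementary explanation of why the construction reaches the smallest possible systems in any undirected network, provided that ties among certain singular values are resolved correctly.**

## I. Introduction

In pinning control, a feedback signal acts on some of the nodes of a network in order to bring all of them onto a target trajectory. When this signal enters through the same function as the node-to-node coupling, stability can be analyzed one mode at a time [2,3]. When the two functions differ, the linearized equations contain two matrices that need not commute: the Laplacian $L$ and the pinning matrix $R$. One then looks for a simultaneous block diagonalization (SBD), as has been done for complete and cluster synchronization [4,5].

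Panahi *et al.* [1] gave the blocks of the pair $(L,R)$ a network interpretation. Their transformation $\hat T$ first separates a quotient part from a redundant part, using an equitable partition. It then splits each part into a controllable and an uncontrollable one, using the singular value decomposition (SVD) of a controllability matrix $K$. Their main result is that $\hat T$ produces these four parts and leads to a finest SBD (Lemma 5 and Theorem 4 of Ref. [1]). The argument given there combines block computations with an analysis of sums and intersections of column spaces. We know of no other proof in the literature.

Our proof replaces these steps with the identity
$$KK^T=\sum_k L^kRL^k,$$
and its analogues for the two parts. It shows that every subspace preserved by $L$ and $R$ has a basis of left singular vectors of $K$. Beyond this we need only the spectral theorem and the Cayley–Hamilton theorem. No result of Ref. [1] and no structure theorem for matrix algebras is used. The same observation shows that the driven blocks of a finest SBD fill the controllable subspace and that the undriven blocks are scalar.

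One point in the original statement has to be made precise. An SVD is not unique when singular values repeat, and Ref. [1] does not say which one to take. We prove that, for every undirected network and every equitable partition, some choice makes $\hat T$ finest up to a reordering of coordinates. The assertion that *every* choice does so is false in general. We prove it for exactly the cases in which it is true, which include all those with simple positive singular values.

The idea of finding invariant subspaces from the eigenvectors of a symmetric element of the generated algebra is due to earlier work on SBD. It underlies the algorithms of Murota *et al.* [6], Maehara and Murota [7], and Zhang and Motter [5], which use a generic element. Our contribution is to notice that the SVD in Ref. [1] already diagonalizes an element of this algebra, though not necessarily a generic one. The controllability decomposition is classical [9]. Its relation to network partitions is studied in Refs. [11,12].

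Sections II and III set up the stability problem. Section IV treats driven and undriven blocks, and Sec. V proves the main theorem. Section VI, which is not needed for that proof, deals with repeated singular values. Section VII concludes.

## II. Problem definition: pinning control of networks

We consider $N$ nodes with states $\mathbf x_i\in\mathbb R^m$, governed by
$$\dot{\mathbf x}_i=\mathbf F(\mathbf x_i)+\sum_{j=1}^N L_{ij}\mathbf G(\mathbf x_j)+\gamma r_i[\mathbf H(\mathbf x_t)-\mathbf H(\mathbf x_i)].\tag{1}$$
The target satisfies $\dot{\mathbf x}_t=\mathbf F(\mathbf x_t)$, and $\gamma>0$ is the control gain. We set $r_i=1$ if node $i$ is pinned and $r_i=0$ otherwise.

**Definition 1. Network with inputs.** This is a pair $(L,R)$, where $L$ is a real symmetric $N\times N$ matrix with zero row sums and $R=\operatorname{diag}(r_1,\dots,r_N)$.

Weighted and disconnected networks are included.

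## III. Stability analysis

To first order, the stacked deviations from the target obey
$$\delta\dot{\mathbf X}=[I_N\otimes D\mathbf F+L\otimes D\mathbf G-\gamma R\otimes D\mathbf H]\,\delta\mathbf X,\tag{2}$$
with the Jacobians evaluated along $\mathbf x_t(t)$. Suppose that $T$ is orthogonal, $T^TLT=\bigoplus_jL_j$ and $T^TRT=\bigoplus_jR_j$, where $L_j$ and $R_j$ have size $b_j$. In the variables $(T^T\otimes I_m)\delta\mathbf X$, Eq. (2) becomes the independent systems
$$\dot{\boldsymbol\eta}_j=[I_{b_j}\otimes D\mathbf F+L_j\otimes D\mathbf G-\gamma R_j\otimes D\mathbf H]\,\boldsymbol\eta_j.\tag{3}$$
The goal is to make the sizes $b_j$ as small as possible.

## IV. Dimensionality reduction through SBD

In this section and in Sec. V A, $(A,B)$ is any pair of real symmetric $n\times n$ matrices.

### A. Invariant subspaces

**Definition 2. SBD and finest SBD.** An SBD is an orthogonal matrix $T$ with a grouping of its columns such that $T^TAT$ and $T^TBT$ are block diagonal when the columns are listed group by group. It is *finest* if no pair of blocks can be split by a further orthogonal transformation. We call $T$ finest if it admits such a grouping.

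A subspace is *invariant* if both $A$ and $B$ map it into itself. It is *irreducible* if it is invariant, is nonzero, and contains no other nonzero invariant subspace. Intersections of invariant subspaces are invariant. By symmetry of $A$ and $B$, so are orthogonal complements. Hence the orthogonal projector $\Pi_S$ onto an invariant subspace $S$ commutes with $A$ and $B$.

An SBD thus amounts to an orthogonal decomposition of $\mathbb R^n$ into invariant subspaces, namely the spans of the groups. We call these subspaces blocks too. The SBD is finest exactly when all its blocks are irreducible. A reducible block splits into a smaller invariant subspace and its orthogonal complement within the block. Repeating this step refines any SBD, including the trivial one, to a finest SBD.

The following uniqueness property is standard, and its proof is the usual argument for Schur's lemma.

**Lemma 1.** *Any two finest SBDs have the same number of blocks of each size.*

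*Proof.* Let $S$ and $S'$ be irreducible and not orthogonal. Then $\Pi_SS'$ is a nonzero invariant subspace of $S$, so it equals $S$. Hence $\dim S\le\dim S'$, and by symmetry the dimensions agree. A $d$-dimensional block of either SBD therefore lies in the sum of the $d$-dimensional blocks of the other. So these two sums coincide for each $d$. ∎

In particular, a finest SBD has the largest number of blocks among all SBDs.

### B. Driven and undriven blocks

**Definition 3. Controllable subspace.** Fix any integer $p\ge n$. The controllability matrix is $K=[B,AB,\dots,A^{p-1}B]$, and the controllable subspace is $\mathcal K=\operatorname{range}K$. The pair is *controllable* if $\mathcal K=\mathbb R^n$.

By the Cayley–Hamilton theorem, $\mathcal K$ does not depend on $p$ and $A\mathcal K\subseteq\mathcal K$. Since $\mathcal K$ contains the range of $B$, it is invariant, and $B$ vanishes on $\mathcal K^\perp$. The symmetric matrix
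$$W=KK^T=\sum_{k=0}^{p-1}A^kB^2A^k\tag{4}$$
has range $\mathcal K$ and kernel $\mathcal K^\perp$.

**Lemma 2.** *Every invariant subspace $S$ has an orthonormal basis of eigenvectors of $W$. In particular, $S=(S\cap\mathcal K)\oplus(S\cap\mathcal K^\perp)$.*

*Proof.* By Eq. (4), $W$ maps $S$ into itself, so the spectral theorem applies to its restriction. Each eigenvector of $W$ lies in the range or in the kernel of $W$. ∎

A block is *undriven* if $B$ vanishes on it, and *driven* otherwise.

**Theorem 1.** *In any finest SBD, the driven blocks span $\mathcal K$. The undriven blocks span $\mathcal K^\perp$ and are scalar, that is, one-dimensional.*

*Proof.* By Lemma 2 and irreducibility, each block $S$ lies in $\mathcal K$ or in $\mathcal K^\perp$. If $S\subseteq\mathcal K^\perp$, it is undriven. Conversely, if $S$ is undriven, then $BA^kx=0$ for all $x\in S$ and all $k$, so $K^Tx=0$ and $S\subseteq\mathcal K^\perp$. This identifies the two spans. Finally, an eigenvector of $A$ in an undriven block spans an invariant line, which must be the whole block. ∎

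## V. Dimensionality reduction through the transformation $\hat T$

### A. Matrix $T_c$

We use the construction at the end of Sec. V A of Ref. [1].

**Definition 4. Admissible $T_c$.** A matrix $T_c=[U\ \ X]$ is *admissible* if:

- the columns of $U$ are the left singular vectors belonging to the positive singular values, in some SVD of $K$;
- the columns of $X$ are eigenvectors of $A$ that form an orthonormal basis of $\mathcal K^\perp$.

The first condition says exactly that the columns of $U$ are eigenvectors of $W$ forming an orthonormal basis of $\mathcal K$. Their order plays no role.

**Theorem 2.**

*(i) Every admissible $T_c$ satisfies $T_c^TAT_c=A_C\oplus A_U$ and $T_c^TBT_c=B_C\oplus0$. Here $(A_C,B_C)$ is controllable and has size $\dim\mathcal K$, and $A_U$ is diagonal.*

*(ii) Some admissible $T_c$ is finest.*

*(iii) If the positive singular values of $K$ are simple, every admissible $T_c$ is finest.*

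*Proof.* (i) The subspaces $\mathcal K$ and $\mathcal K^\perp$ are invariant, $B$ vanishes on $\mathcal K^\perp$, and $X$ consists of eigenvectors of $A$. This gives the block form. In the new basis, $A^kB$ becomes $A_C^kB_C\oplus0$. So the controllability matrix of $(A_C,B_C)$ has the same rank as $K$, namely $\dim\mathcal K$.

(ii) Decompose $\mathbb R^n$ orthogonally into irreducible subspaces. By Lemma 2, each has an orthonormal basis of eigenvectors of $W$. By Theorem 1, the vectors from the driven blocks form a basis of $\mathcal K$, so they can serve as $U$. The remaining vectors span invariant lines and form a basis of $\mathcal K^\perp$, so they can serve as $X$. The resulting $T_c$ is admissible, and it is finest by construction.

(iii) The columns of $U$ are now unique up to sign and order. They are therefore those found in (ii), and they group into irreducible blocks. Each column of any admissible $X$ spans an invariant line. ∎

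### B. Matrix $T_q$

**Definition 5. Equitable partition.** A partition of the nodes into clusters $\mathcal C_1,\dots,\mathcal C_M$ is *equitable* if, for each $\ell$, the sum $\sum_{k\in\mathcal C_\ell}(L-R)_{ik}$ depends only on the cluster containing $i$.

Let $E$ be the $N\times M$ indicator matrix of the clusters. Its range $\mathcal Q$ consists of the vectors that are constant on each cluster. Let $T_q$ be any orthogonal matrix whose first $M$ rows are $(E^TE)^{-1/2}E^T$. These rows form a basis of $\mathcal Q$. The next fact is familiar from cluster synchronization [10].

**Lemma 3.** *The subspace $\mathcal Q$ is invariant for $(L,R)$. Consequently,*
$$T_qLT_q^T=L_Q\oplus L_O,\qquad T_qRT_q^T=R_Q\oplus R_O,\tag{5}$$
*where the quotient pair $(L_Q,R_Q)$ has size $M$ and the redundant pair $(L_O,R_O)$ has size $N-M$.*

*Proof.* Definition 5 says that $(L-R)\mathcal Q\subseteq\mathcal Q$. The all-ones vector $\mathbf 1$ lies in $\mathcal Q$, and $(L-R)\mathbf 1=-(r_1,\dots,r_N)^T$. So $r_i$ is constant on each cluster. Hence $R$ preserves $\mathcal Q$, and so does $L=(L-R)+R$. ∎

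### C. Transformation $\hat T$

Let $K_Q$ and $K_O$ be controllability matrices of the quotient and redundant pairs. Let $T_c^Q$ and $T_c^O$ be admissible for these pairs, and set
$$\hat T=(T_c^Q\oplus T_c^O)^T\,T_q.\tag{6}$$
We list the rows of $\hat T$ in four sets: quotient controllable (qc), redundant controllable (rc), quotient uncontrollable (qu), and redundant uncontrollable (ru). Some sets may be empty. Since the new basis is given by the rows, we call $\hat T$ finest when $\hat T^T$ is finest in the sense of Definition 2.

**Theorem 3 (main theorem).** *Take any network with inputs, any equitable partition and any $T_q$. Let $c$ and $u$ be the dimensions of the controllable subspaces of $(L,R)$ and $(L_Q,R_Q)$.*

*(i) For every admissible choice in Eq. (6),*
$$\begin{aligned}\hat TL\hat T^T&=L_{qc}\oplus L_{rc}\oplus L_{qu}\oplus L_{ru},\\ \hat TR\hat T^T&=R_{qc}\oplus R_{rc}\oplus0\oplus0.\end{aligned}\tag{7}$$
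*The four sizes are $u$, $c-u$, $M-u$ and $N-M-c+u$. The qc and rc pairs are controllable, and $L_{qu}$ and $L_{ru}$ are diagonal. Thus Eq. (2) separates into four independent sets of equations.*

*(ii) There is always an admissible choice for which $\hat T$ is finest.*

*(iii) If neither $K_Q$ nor $K_O$ has a repeated positive singular value, then $\hat T$ is finest for every admissible choice.*

*(iv) When $\hat T$ is finest, its irreducible blocks agree in number and size with those of any other finest SBD. The driven blocks have total dimension $c$, and the $N-c$ undriven blocks are scalar.*

*Proof.* By Eq. (5), $T_qL^kRT_q^T=L_Q^kR_Q\oplus L_O^kR_O$ for all $k$. So, in the basis $T_q$, the controllable subspace of $(L,R)$ is the direct sum of those of the two pairs. In particular, $\operatorname{rank}K_O=c-u$.

On $\mathcal Q$ and on $\mathcal Q^\perp$, the pair $(L,R)$ acts as the quotient pair and the redundant pair, respectively. Hence a subspace that is irreducible for either of these pairs is irreducible for $(L,R)$. Parts (i)–(iii) now follow by applying the corresponding parts of Theorem 2 to both pairs. Part (iv) is Lemma 1 together with Theorem 1. ∎

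**Remark 1.** If $\mathcal K$ is the controllable subspace of $(L,R)$, the four sets of rows span
$$\mathcal Q\cap\mathcal K,\qquad\mathcal Q^\perp\cap\mathcal K,\qquad\mathcal Q\cap\mathcal K^\perp,\qquad\mathcal Q^\perp\cap\mathcal K^\perp.$$
These subspaces do not depend on the admissible choice. The qc and rc parts may each contain several irreducible blocks. When $\hat T$ is finest, the blocks are the connected components of the joint pattern of nonzero entries of the two matrices in Eq. (7).

**Remark 2.** Part (ii) is an existence statement. Under the hypothesis of (iii), any SVD computes a finest $\hat T$. Otherwise, singular vectors with equal singular values may have to be rotated among themselves. The irreducible subspaces that determine this rotation can be computed, for instance, as in Ref. [8].

## VI. Repeated singular values and multiple driven blocks

We first show that Theorem 3(ii) cannot be extended to every admissible choice.

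**Example.** Take a triangle on nodes $1,2,3$, attach node $i+3$ to node $i$, and pin the triangle. With $J$ the $3\times3$ all-ones matrix,
$$L=\begin{pmatrix}J-4I_3&I_3\\I_3&-I_3\end{pmatrix},\qquad R=\begin{pmatrix}I_3&0\\0&0\end{pmatrix}.$$
The coarsest equitable partition is $\{1,2,3\},\{4,5,6\}$. Build $T_q$ from the same orthonormal basis of zero-sum vectors in both clusters, and put
$$A_0=\begin{pmatrix}-4&1\\1&-1\end{pmatrix},\qquad B_0=\begin{pmatrix}1&0\\0&0\end{pmatrix}.$$
Then
$$L_Q=\begin{pmatrix}-1&1\\1&-1\end{pmatrix},\quad R_Q=B_0,\quad L_O=A_0\otimes I_2,\quad R_O=B_0\otimes I_2.$$
Neither $(L_Q,R_Q)$ nor $(A_0,B_0)$ has a common eigenvector. So a finest SBD has three blocks of size 2.

By Eq. (4), $K_OK_O^T=W_0\otimes I_2$, where $W_0$ is the corresponding matrix for $(A_0,B_0)$. This pair is controllable, so $W_0$ is positive definite. Let $w_1,w_2$ be orthonormal eigenvectors of $W_0$. Let $e_1,e_2$ be the standard basis of $\mathbb R^2$, and set $f_{1,2}=(e_1\pm e_2)/\sqrt2$. The vectors
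$$w_1\otimes e_1,\quad w_1\otimes e_2,\quad w_2\otimes f_1,\quad w_2\otimes f_2$$
are the columns of an admissible $T_c^O$. For $Z\in\{A_0,B_0\}$ and all $i,j$,
$$(w_1\otimes e_i)^T(Z\otimes I_2)(w_2\otimes f_j)=\pm\,w_1^TZw_2/\sqrt2.$$
The right-hand side is nonzero for at least one $Z$, because $w_2$ is not a common eigenvector. All four vectors must therefore belong to the same group. This $\hat T$ gives blocks of sizes 2 and 4, and it is not finest.

The failure comes from a singular value shared by two different blocks. The next result shows that this is the only obstruction.

**Theorem 4.** *Let $S_1,\dots,S_l$ be the blocks of a finest SBD of a real symmetric pair $(A,B)$. Every admissible $T_c$ is finest if and only if the following holds:*

*$(\ast)$ If two distinct blocks $S_i,S_j$ contain eigenvectors of $W$ with the same positive eigenvalue, then both are lines, and $A$ and $B$ act as scalars on $S_i\oplus S_j$.*

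*Moreover, $\hat T$ is finest for every admissible choice if and only if both the quotient pair and the redundant pair satisfy $(\ast)$.*

*Proof.* Assume $(\ast)$. By Lemma 2, each eigenspace of $W$ is the sum of its intersections with the blocks. A block of dimension at least 2 lies in $\mathcal K$ by Theorem 1, so by $(\ast)$ it contains every eigenspace of $W$ that it meets nontrivially. It is therefore spanned by columns of any admissible $T_c$. Each other column of $U$ lies in an eigenspace that is a sum of one-dimensional blocks. By $(\ast)$, $A$ and $B$ act as scalars on that eigenspace. Such a column spans an invariant line, as does each column of $X$. Hence $T_c$ is finest.

For the converse, note that an irreducible subspace lies inside any invariant subspace that it meets nontrivially. Suppose $(\ast)$ fails for $S_i,S_j$, with $\dim S_i\ge\dim S_j$. Let $x\in S_i$ and $y\in S_j$ be unit eigenvectors of $W$ with the same positive eigenvalue. Build $T_c$ as in Theorem 2(ii), with $x$ and $y$ among its columns, and replace these two columns by $z_\pm=(x\pm y)/\sqrt2$. The new matrix is admissible. Suppose it were finest.

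- If $\dim S_i\ge2$, some column still lies in $S_i$, and the block containing that column must equal $S_i$. This is impossible, because only $\dim S_i-1$ columns lie in $S_i$.
- If both are lines, the block containing $z_+$ lies in the reducible plane $S_i\oplus S_j$, so it is the line through $z_+$. Then $x$ and $y$ have equal eigenvalues for $A$, and also for $B$. This contradicts the failure of $(\ast)$.

Finally, every row of $\hat T$ lies in $\mathcal Q$ or in $\mathcal Q^\perp$, and hence so does any irreducible subspace containing that row. Thus $\hat T$ is finest exactly when $T_c^Q$ and $T_c^O$ both are. ∎

**Corollary 1.** *If $R_Q$ and $R_O$ each have rank at most one, then $\hat T$ is finest for every admissible choice. This holds in particular when a single node is pinned.*

*Proof.* Each driven block contributes at least one to the rank of $B$. So each of the two pairs has at most one driven block. By Theorem 1, $W$ vanishes on all the other blocks, and $(\ast)$ holds vacuously. ∎

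The irreducibility of a controllable pair with a rank-one input is closely related to Theorem 2.2 of Godsil [13].

## VII. Conclusion

For an undirected pinned network, Eq. (4) shows that the SVD used to build $\hat T$ can be carried out inside each irreducible subspace separately. This gives short proofs of the description of the driven and undriven blocks, and of the optimality of $\hat T$ for a suitable choice of singular vectors. The four-block form and its dimensions hold for every admissible choice. Optimality for every choice, which is the unqualified reading of Theorem 4 of Ref. [1], holds exactly when the quotient and redundant pairs satisfy $(\ast)$. The argument relies on the symmetry of $L$, and we make no claim about directed networks.
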